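# Simultaneous Anderson–Rubin Inference: Covering the Whole Identified Set under Direct Effects of Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only a range for the direct effects of instruments is credible, the treatment effect is set identified. Lee (2026) shows that the profiled Anderson–Rubin (pAR) confidence set covers each point of the identified set in finite samples at any instrument strength, and leaves coverage of the whole set open. This paper shows that the pAR set can fail this stronger requirement, and that the failure can often be repaired without raising the critical value. With one instrument, the convex hull of the pAR set covers the whole identified set at the nominal level, for every range and every instrument strength. With several instruments and an ellipsoidal range, the paper constructs an interval with the same finite-sample guarantee. This interval lies inside the pAR hull whenever the first-stage statistic exceeds an explicit threshold, whose dependence on the shape of the ellipsoid has the best possible order. Under regular identification, the interval also has a strictly smaller sampling margin than the pAR set.

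**Keywords:** Weak instruments; Plausibly exogenous instruments; Identified set; Simultaneous coverage.

## 1 Introduction

An instrument that may affect the outcome directly does not determine a single treatment effect. If its direct effect is confined to a prespecified support, as in Conley, Hansen and Rossi (2012), the data determine a set of compatible effects. A confidence set can then be asked to cover each compatible effect separately, or to cover all of them at once. Only the second guarantee bounds the probability that a sensitivity analysis rules out some effect that the maintained assumptions allow.

Lee (2026) proves the first guarantee for the profiled Anderson–Rubin (pAR) set. His result holds in finite Gaussian samples at any instrument strength, and he notes that it does not give the second guarantee. The standard remedies raise the critical value. With one instrument, a large sample and 95 percent coverage, a Bonferroni correction replaces 1.96 by 2.24, and projection of a joint region for the reduced form replaces it by 2.45.

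This paper determines what simultaneous coverage costs. For the pAR set itself, the worst-case probability of covering the identified set is below the nominal level for every bounded support. With one instrument it is about 0.85 at the nominal level 0.95.

Two main results restore the guarantee. With one instrument, it suffices to report the convex hull of the pAR set (Proposition 2). The critical value is unchanged, the support is arbitrary, and the first stage may be zero.

With several instruments and an ellipsoidal support, the paper constructs an interval that covers the whole identified set at every instrument strength (Proposition 3). Above an explicit first-stage threshold, its critical value never exceeds that of pAR. Below the threshold it uses a larger one. A threshold of the stated order is necessary for elongated ellipsoids (Proposition 4). Both main results require only rotation-invariant errors.

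Under regular identification with $r$ instruments, the pAR set extends $(\chi^2_{r,1-\alpha})^{1/2}$ standard errors beyond the estimated identified set. The new interval extends $z_{1-\alpha/2}$ standard errors, which is the smallest constant compatible with simultaneous coverage (Proposition 5). At the 5 percent level, the margin falls by 30 percent with three instruments and by 70 percent with thirty.

Section 2 gives the model and the finite-sample results. Section 3 gives the large-sample comparison. Section 4 discusses computation and Lee's applications, and Section 5 concludes. All proofs are in the appendix.

### 1.1 Related literature

**Inference with weak instruments.** The confidence sets of Anderson and Rubin (1949) and Fieller (1954) are exact at any instrument strength. Valid sets must sometimes be unbounded (Dufour, 1997). Wang et al. (2018) adapt the Anderson–Rubin test to bounded violations of exclusion. Andrews and Mikusheva (2016) and Cox and Shi (2023) use the geometry of a null hypothesis to lower the critical values of minimum-distance tests. These guarantees concern one parameter value at a time.

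**Coverage of identified sets.** Imbens and Manski (2004) distinguish coverage of a parameter from coverage of its identified set. Horowitz and Manski (2000), Chernozhukov, Hong and Tamer (2007), and Romano and Shaikh (2010) give asymptotic methods for the latter. Hounyo (2026) obtains asymptotic coverage of an entire set-valued target without a relevance condition, by projecting a simultaneous region for reduced-form coefficients. The results here hold in finite samples and show when the critical value for a single point already suffices.

**Closely related literature.** The model, the pAR statistic and its pointwise validity are due to Lee (2026), whose set-convergence result is used in Section 3. The lower bounds in Proposition 1 are classical in kind (Roy and Bose, 1953; Šidák, 1967). Spending part of the error probability on a preliminary test follows Berger and Boos (1994). Two tools in the appendix are also known: an upcrossing bound of the type used by Davies (2002) and Ledoux (1994), and a dispersion comparison in the manner of Lewis and Thompson (1981). The new steps are the conditioning argument behind Proposition 2 and the two-point inequality in Lemma 2.

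## 2 Population identified set and simultaneous pAR inference

### 2.1 Reduced form and identified set

Let $Z\in\mathbb R^{n\times r}$ have rank $r$, and let $m=n-r\ge2$. All probabilities are conditional on $Z$. The structural equation is $Y=X\beta+Z\gamma+\epsilon$, and the reduced form is
$$
Y=Z\delta_P+U,\qquad X=Z\pi_P+V .
$$
The direct effect $\gamma$ lies in a nonempty support $\Gamma\subseteq\mathbb R^r$, which may depend on $Z$. The identified set is
$$
B_I=\{b\in\mathbb R:\gamma^\dagger(b)\in\Gamma\},\qquad \gamma^\dagger(b)=\delta_P-\pi_Pb .
$$

**Assumption 1 (Rotation-invariant errors).** The matrix $E=(U,V)$ has rank two almost surely, and $OE$ has the same law as $E$ for every orthogonal $n\times n$ matrix $O$.

Lee's model, called the *Gaussian model* below, is the special case with independent $N(0,\Sigma)$ rows and $\Sigma\succ0$. Exogenous controls can be removed by passing to an orthonormal basis of their orthogonal complement, as in Lee (2026, Section 2.4).

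Write $K=Z'Z$, $M_Z=I_n-ZK^{-1}Z'$, and
$$
\widehat\pi=K^{-1}Z'X,\qquad \widehat\gamma(b)=K^{-1}Z'(Y-Xb),\qquad s_b=\|M_Z(Y-Xb)\| .
$$
The pAR statistic and the first-stage statistic are
$$
pAR(b)=\inf_{\gamma\in\Gamma}\frac{\|K^{1/2}\{\widehat\gamma(b)-\gamma\}\|^2}{s_b^2/m},
\qquad
L_n=\frac{\widehat\pi'K\widehat\pi}{\|M_ZX\|^2/m}.
$$
Thus $L_n/r$ is the usual first-stage $F$ statistic. Let $c_a$ be the $(1-a)$-quantile of $rF_{r,m}$, and put
$$
k_a=(c_a/m)^{1/2},\qquad k=k_\alpha,\qquad \mathcal C_a=\{b:pAR(b)\le c_a\}.
$$
Lee (2026, Proposition 1) proves that $\Pr\{b\in\mathcal C_\alpha\}\ge1-\alpha$ for each $b\in B_I$ in the Gaussian model.

### 2.2 Simultaneous coverage for arbitrary supports

Let $R_n$ be the largest eigenvalue of $m(E'M_ZE)^{-1}E'(I_n-M_Z)E$. This is Roy's largest root, and its law depends only on $(r,m)$.

**Proposition 1 (Benchmarks).** *Consider the Gaussian model.*

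*(i) For every bounded support, the infimum over $(\delta_P,\pi_P,\Sigma)$ satisfies*
$$
\inf\Pr\{B_I\subseteq\mathcal C_\alpha\}=\Pr\{R_n\le c_\alpha\}\le(1-\alpha)^2 .
$$
*For $r=1$ it equals $1-(1+k^2)^{-(n-2)/2}$.*

*(ii) For every support, $\Pr\{B_I\subseteq\operatorname{conv}\mathcal C_\alpha\}\ge(1-\alpha)^2$.*

Part (i) shows that the pAR set does not have simultaneous coverage. For $r=1$ and $\alpha=0.05$, the infimum tends to about 0.85 as $n$ grows. We therefore work with convex hulls. This is natural because $B_I$ is an interval whenever $\Gamma$ is convex. Part (ii) still allows an error probability close to $2\alpha$, and the next two subsections reduce it to $\alpha$.

### 2.3 One instrument

**Proposition 2 (Simultaneous finite-sample validity with one instrument).** *Suppose Assumption 1 holds and $r=1$. For every support, every $\alpha\in(0,1)$ and every $(\delta_P,\pi_P)$,*
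$$
\Pr\{B_I\subseteq\operatorname{conv}\mathcal C_\alpha\}\ge1-\alpha .
$$
*Equality holds if $\Gamma$ is bounded, $\pi_P=0$ and $\delta_P\in\Gamma$.*

If $\Gamma$ is an interval and $L_n>c_\alpha$, then $\mathcal C_\alpha$ is already an interval. Indeed, it is a union of Fieller intervals, and the one for $\gamma$ contains $\{\widehat\gamma(0)-\gamma\}/\widehat\pi$. In that case nothing in the reported set changes.

The difficulty is that the hull can fail in three ways. Each endpoint can be missed through a one-sided error of probability $\alpha/2$, and the estimated first stage can be significant with the wrong sign. The proof conditions on the length of the projection of $Z$ onto the span of the errors. Whenever a wrong sign is conditionally possible, the first stage is significant no more often than a true null is rejected.

### 2.4 Several instruments

With $r\ge2$, the shape of the support matters.

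**Definition 1 (Round support).** A compact support is *round with radius* $\rho>0$ if every boundary point of $K^{1/2}\Gamma$ lies on the surface of a closed Euclidean ball of radius $\rho$ contained in $K^{1/2}\Gamma$. Its *eccentricity* is $\kappa=\operatorname{diam}(K^{1/2}\Gamma)/(2\rho)$.

The next lemma is the ellipsoidal case of Blaschke's rolling theorem.

**Lemma 1 (Ellipsoids are round).** *Let $\Gamma=\{\gamma:\gamma'W_0\gamma\le g^2\}$ with $g>0$ and $W_0\succ0$. Let $\Lambda_{\min}$ and $\Lambda_{\max}$ be the extreme eigenvalues of $W_0^{-1}K$. Then $\Gamma$ is round with*
$$
\rho=g\Lambda_{\min}/\Lambda_{\max}^{1/2},\qquad \kappa=\Lambda_{\max}/\Lambda_{\min}.
$$

Lee's sample normalization $W_0=K/n$ gives $\rho=g\sqrt n$ and $\kappa=1$.

For $u\ge0$ and a unit vector $e\in\mathbb R^r$, define
$$
J_u(w;e)=\|w+ue\|-u .
$$
This is the signed distance from $w$ to a ball of radius $u$ whose surface passes through the origin. It is nonincreasing in $u$. Let $f_{AR}$ be the density of $rF_{r,m}$, and define
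$$
H=\frac{2c_\alpha f_{AR}(c_\alpha)}{\alpha},\qquad
u_0=\frac{\sqrt2\,k}{H},\qquad
h=\frac{H(1+k^2)}{k\sqrt{2\pi m}} .
\tag{1}
$$
For $x\in\mathbb R^n$, let $w(x)=K^{-1/2}Z'x/\|M_Zx\|$.

**Lemma 2 (Two-point inequality).** *Suppose $r\ge2$, $m\ge3$ and $\alpha\le1/8$. Let $\xi_1,\xi_2$ be unit vectors in $\mathbb R^n$ with a rotation-invariant joint law, such that the lines they span meet at a fixed angle $\psi\in[0,\pi/2]$. For any unit vectors $e_1,e_2\in\mathbb R^r$:*

*(i) $\Pr\{J_{u_0}(w(\xi_1);e_1)>k\}\le\alpha/2$.*

*(ii) For $0<u\le u_0$,*
$$
\Pr\Big\{\max_{j=1,2}J_u(w(\xi_j);e_j)>k\Big\}\le\alpha\Big(1-0.24\,\frac u{u_0}+h\psi\Big).
$$

Part (ii) weighs two effects. Testing two endpoints rather than one costs at most $\alpha h\psi$. Profiling over a ball saves an amount proportional to its radius. Since the length of $B_I$ is at most proportional to the size of the support, the saving pays for the cost once instrument strength exceeds a constant multiple of $\kappa$.

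For large supports, the remaining saving can be used to lower the critical value. Let $Q(u)$ be the $(1-\alpha/2)$-quantile of $J_u(w;e)$, where $\sqrt m\,w$ has the standard $r$-variate Student distribution with $m$ degrees of freedom. Set
$$
\widetilde k(u)=\begin{cases}k,&u\le2u_0,\\ Q(u),&u>2u_0.\end{cases}
$$
Lemma 2(i) gives $Q(u_0)\le k$, and $J_u(w;e)\ge e'w$ gives $Q>0$. Hence $\widetilde k$ is positive, nonincreasing and at most $k$. Let $\widehat u(b)$ be the unique positive solution of
$$
u^2\{1+(k+2u)^2\}=\rho^2/s_b^2,
\tag{2}
$$
and define
$$
\widetilde{\mathcal C}=\big\{b:pAR(b)\le m\,\widetilde k(\widehat u(b))^2\big\}\subseteq\mathcal C_\alpha .
$$

**Definition 2 (Simultaneous pAR interval).** Fix $\eta\in(0,\alpha)$, and let
$$
t_n=\sqrt{c_\eta}+5\kappa\,(1+c_\eta/m)^{3/2},
\qquad
\mathcal I_n=\begin{cases}\operatorname{conv}\widetilde{\mathcal C},&\sqrt{L_n}>t_n,\\[2pt] \operatorname{conv}\mathcal C_{(\alpha-\eta)/2},&\sqrt{L_n}\le t_n.\end{cases}
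$$

The choice $\eta=\alpha/3$ is convenient because the threshold and the second branch then use the same quantile.

**Proposition 3 (Simultaneous finite-sample validity with several instruments).** *Suppose Assumption 1 holds, $r\ge2$, $m\ge3$, $\alpha\le1/8$, and $\Gamma$ is round. For every $(\delta_P,\pi_P)$, including $\pi_P=0$,*
$$
\Pr\{B_I\subseteq\mathcal I_n\}\ge1-\alpha .
$$
*Moreover, $\mathcal I_n\subseteq\operatorname{conv}\mathcal C_\alpha$ whenever $\sqrt{L_n}>t_n$.*

The guarantee accounts for the data-dependent choice of branch and for the estimated critical value. It continues to hold if $\widetilde{\mathcal C}$ is replaced by the larger set $\mathcal C_\alpha$. For an ellipsoid, the threshold does not depend on the radius $g$.

The proof also bounds the coverage of the pAR hull when no threshold is used.

**Corollary 1.** *Under the conditions of Proposition 3 and the Gaussian model, let $\mu^2=\pi_P'K\pi_P/\operatorname{Var}(V_i)$. Then*
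$$
\Pr\{B_I\subseteq\operatorname{conv}\mathcal C_\alpha\}\ge1-\alpha-\alpha\Pr\Big\{\chi_n^2\ge\frac{m\mu^2}{25\kappa^2(1+k^2)^2}\Big\}.
$$

For fixed $r$, the last term is exponentially small in $n$ when $\mu^2$ exceeds $25\kappa^2$ by a fixed factor. This includes weak-instrument sequences along which $\mu^2$ stays bounded.

### 2.5 Necessity of the first-stage threshold

**Proposition 4 (Elongated supports).** *Fix $Z$ with $r\ge2$, and let $\alpha\le1/2$. Put $\alpha'=\Pr\{(r-1)F_{r-1,m}>c_\alpha\}$ and $p_0=(\alpha+\alpha')/2$. For every nonnegative function $t(\kappa)=o(\kappa)$, there is a sequence of Gaussian laws and ellipsoids with $\kappa\to\infty$ along which*
$$
\Pr\{\sqrt{L_n}>t(\kappa)\}\to1
\qquad\text{and}\qquad
\limsup\Pr\{B_I\subseteq\operatorname{conv}\mathcal C_\alpha\}\le(1-p_0)^2<1-\alpha .
$$
*Furthermore, $p_0\to\alpha$ as $r\to\infty$, uniformly in $m$.*

Proposition 2 therefore does not extend to all supports when $r\ge2$. Any valid rule that reports a subset of the pAR hull above a threshold for $\sqrt{L_n}$ cannot have a threshold of order $o(\kappa)$, so the linear order in Definition 2 is best possible. The bound in Proposition 1(ii) is also the best one that holds for all $r$.

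## 3 Asymptotic results

Consider the Gaussian model with $r\ge2$, $(\delta_P,\pi_P,\Sigma)$, $\alpha\le1/8$, $\eta$, and the ellipsoid of Lemma 1 all fixed. Suppose that
$$
K/n\to W_{ZZ}\succ0,\qquad \pi_P\ne0,\qquad g^2>\min_b\gamma^\dagger(b)'W_0\gamma^\dagger(b).
$$
Under these conditions, Lee (2026, Proposition 5) shows that $B_I=[b_1,b_2]$ with $b_1<b_2$. He also shows that $\mathcal C_\alpha$ is nonempty and compact with probability tending to one, and is within Hausdorff distance $O_p(n^{-1/2})$ of $B_I$.

Let $[\widehat b_1,\widehat b_2]=\{b:\widehat\gamma(b)\in\Gamma\}$ be the plug-in interval. With $\sigma_b^2=\operatorname{Var}(U_i-bV_i)$, define
$$
a_j=W_0\gamma^\dagger(b_j),\qquad
\varsigma_j=\frac{\sigma_{b_j}(a_j'W_{ZZ}^{-1}a_j)^{1/2}}{|a_j'\pi_P|}.
$$

**Proposition 5 (Sampling margin at regular endpoints).** *Under these conditions, $\sqrt n(\widehat b_j-b_j)/\varsigma_j\Rightarrow N(0,1)$ for $j=1,2$. Up to $o_p(n^{-1/2})$, both $\mathcal I_n$ and $\operatorname{conv}\mathcal C_\alpha$ have endpoints*
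$$
\widehat b_1-z\,\varsigma_1/\sqrt n,\qquad \widehat b_2+z\,\varsigma_2/\sqrt n,
\tag{3}
$$
*with $z=z_{1-\alpha/2}$ for $\mathcal I_n$ and $z=(\chi^2_{r,1-\alpha})^{1/2}$ for $\operatorname{conv}\mathcal C_\alpha$. For every $z\in[0,z_{1-\alpha/2})$, there is a design satisfying the conditions in which the interval (3) covers $B_I$ with limiting probability below $1-\alpha$.*

The new interval misses each endpoint with limiting probability $\alpha/2$, whatever the number of instruments. With four instruments and $\alpha=0.05$, the corresponding probability for pAR is about 0.001. The stronger guarantee thus comes with an interval that is strictly shorter with probability tending to one.

## 4 Computation and empirical illustrations

The statistic is unchanged, so Lee's algorithms apply. The new critical value requires the monotone scalar equation (2) and the quantile $Q(u)$. The latter follows from the one-dimensional integral
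$$
\Pr\{J_u(w;e)\le x\}=\mathbb E\big[\Pr\{\chi_r^2(u^2S)\le(u+x)^2S\mid S\}\big],\qquad S\sim\chi_m^2,\quad x\ge0,
$$
where $\chi_r^2(\cdot)$ is noncentral chi-squared.

The results also apply to the intervals reported in Lee (2026, Section 6), under the error model maintained there. The 401(k) application has one instrument and falls under Proposition 2. The two quarter-of-birth specifications use the sample normalization, so $\kappa=1$. Taking $\alpha=0.05$ and $\eta=\alpha/3$ gives the following comparison.

| Specification | $r$ | Reported first-stage $F$ | Threshold $t_n^2/r$ (approx.) |
|---|---|---|---|
| AK-3 | 3 | 32.27 | 22.4 |
| AK-30 | 30 | 4.91 | 4.8 |

Both exceed the threshold. Lee's reported intervals for each positive radius are therefore also the output of a procedure that covers the whole identified set with probability at least 0.95. The intervals $\mathcal I_n$ lie inside them.

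## 5 Conclusion

The pointwise guarantee of the pAR procedure can be strengthened to coverage of the whole identified set, in finite samples and at any instrument strength. With one instrument, taking the convex hull is enough. With several instruments and a round support, the stronger guarantee is compatible with a smaller interval above an explicit first-stage threshold.

Two limitations remain for $r\ge2$. Below the threshold, the interval uses a larger critical value than pAR. Also, only the order of the threshold in $\kappa$ is shown to be sharp. The constant 5 is not optimized, and this paper does not settle whether the threshold can be dropped when $\kappa=1$.

## 6 Appendix

### 6.1 Preliminaries

For $x\in\mathbb R^n$, write $q(x)=K^{-1/2}Z'x$ and $s(x)=\|M_Zx\|$, so that $w=q/s$. With $\epsilon_b=U-bV$,
$$
K^{1/2}\widehat\gamma(b)=K^{1/2}\gamma^\dagger(b)+q(\epsilon_b),\qquad s_b=s(\epsilon_b),\qquad \|x\|^2=s(x)^2\{1+\|w(x)\|^2\}.
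\tag{4}
$$
Put $\tau=\arctan k$ and $\ell=\|K^{1/2}\pi_P\|/\|V\|$. Note that $\ell$ is a function of $E'E$.

Under Assumption 1, $\Xi=E(E'E)^{-1/2}$ is uniform on the orthonormal two-frames of $\mathbb R^n$ and independent of $E'E$. Since $m\ge2$, the matrix $M_ZE$ has rank two almost surely, so $s_b>0$ for all $b$. Given $E'E$, each $Ev/\|Ev\|$ with $v\ne0$ is uniform on the unit sphere. For such a vector $\xi$, $\sqrt m\,w(\xi)$ is standard $r$-variate Student with $m$ degrees of freedom. In particular, $\|w(\xi)\|^2$ is distributed as a ratio $\chi_r^2/\chi_m^2$ of independent variables, and $\Pr\{\|w(\xi)\|>k_a\}=a$.

To show that a random interval contains a nonempty $B_I$ with probability at least $p$, it suffices to show this for each pair $b_1\le b_2$ in $B_I$. One then lets the pair move monotonically to $\inf B_I$ and $\sup B_I$, using these values when they are attained. Since $pAR(b)\le m\|w(\epsilon_b)\|^2$ on $B_I$, the union bound gives
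$$
\Pr\{B_I\not\subseteq\operatorname{conv}\mathcal C_a\mid E'E\}\le2a .
\tag{5}
$$

### 6.2 Proofs

**Proof of Proposition 1.** (i) We have $R_n=m\sup_{v\ne0}\|w(Ev)\|^2$. Hence $R_n\le c_\alpha$ implies $B_I\subseteq\mathcal C_\alpha$.

For the reverse bound, take $\pi_P=0$, $\delta_P\in\Gamma$ and $E=\sigma E_0$, where $E_0$ has independent standard normal entries. Then $B_I=\mathbb R$, and neither $w(\epsilon_b)$ nor $R_n$ depends on $\sigma$. Since $\Gamma$ is bounded, $pAR(b)\to m\|w(\epsilon_b)\|^2$ as $\sigma\to\infty$. The lines spanned by $(1,-b)'$ are dense among all lines. Thus, if $R_n>c_\alpha$, some $b$ is rejected for all large $\sigma$. This identifies the infimum. It is at most $(1-\alpha)^2$ because the two columns of $E_0$ are independent.

For $r=1$, let $R=\|\Xi'Z\|/\|Z\|$. Then $R_n/m=R^2/(1-R^2)$ and $R^2\sim\operatorname{Beta}(1,(n-2)/2)$, which gives the formula.

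(ii) Fix $b_1,b_2\in B_I$. The events $\{\|w(\epsilon_{b_j})\|\le k\}$ are unchanged if either vector is multiplied by a nonzero scalar. We may therefore replace $\epsilon_{b_j}$ by $\sqrt\varrho\,G_0+\sqrt{1-\varrho}\,G_j$, where $\varrho\in[0,1]$ and $G_0,G_1,G_2$ are independent standard normal vectors. Given $G_0$, the two events are independent and equally likely. By Jensen's inequality, their intersection has probability at least $(1-\alpha)^2$. ∎

**Proof of Proposition 2.** Changing the signs of $Z,\delta_P,\pi_P,\Gamma$ if necessary, assume $\pi_P\ge0$. Fix $b_1\le b_2$ in $B_I$. Let $T=K^{1/2}\widehat\pi/s(V)$, and note that $|T|=k$ has probability zero. Define
$$
T_j(b)=K^{1/2}\{\widehat\gamma(b)-\gamma^\dagger(b_j)\}/s_b .
$$
Each $T_j$ is continuous, equals $w(\epsilon_{b_j})$ at $b_j$, and tends to $\mp T$ as $b\to\pm\infty$. Any $b$ with $|T_j(b)|\le k$ belongs to $\mathcal C_\alpha$.

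If $|T|<k$, both tails are accepted and the hull is $\mathbb R$. Suppose $T>k$. If $w(\epsilon_{b_2})\ge-k$, the intermediate value theorem gives an accepted point in $[b_2,\infty)$. If $w(\epsilon_{b_1})\le k$, it gives one in $(-\infty,b_1]$. Up to a null set, the hull can therefore miss $b_1$ or $b_2$ only on
$$
N=\{T<-k\}\ \cup\ \Big(\{T>k\}\cap\big[\{w(\epsilon_{b_1})>k\}\cup\{w(\epsilon_{b_2})<-k\}\big]\Big).
$$

The vector $\Xi'Z/\|Z\|\in\mathbb R^2$ is rotation invariant and independent of $E'E$. Its length $R$ lies in $(0,1)$ almost surely. Let $\Pr_*$ denote probability given $(E'E,R)$. For every $v\ne0$, the angle $\theta(Ev)=\arctan w(Ev)$ satisfies
$$
\sin\theta(Ev)=\frac{Z'Ev}{\|Z\|\,\|Ev\|}\sim R\cos\phi\quad\text{under }\Pr\nolimits_*,
$$
where $\phi$ is uniform on $[0,2\pi]$. Hence, for $|t|<\arcsin R$,
$$
\Pr\nolimits_*\{\theta(Ev)>t\}=\Pr\nolimits_*\{\theta(Ev)<-t\}=\frac12-\frac{\Psi(t)}\pi,
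\qquad \Psi(t)=\arcsin\frac{\sin t}R .
\tag{6}
$$
Put $p=\Pr_*\{\theta(Ev)>\tau\}$. This does not depend on $v$, and $\mathbb Ep=\alpha/2$. It suffices to prove $\Pr_*(N)\le2p$.

If $\Pr_*\{T<-k\}=0$, this is the union bound. Suppose instead that $\Pr_*\{T<-k\}>0$. With $\theta=\theta(V)$, we have $T=(\ell+\sin\theta)/\cos\theta$. Therefore
$$
T<-k\iff\sin(\theta+\tau)<-\ell\cos\tau,\qquad
T>k\iff\sin(\theta-\tau)>-\ell\cos\tau .
$$
The first event is possible, so $\ell\cos\tau=\sin\nu$ for some $\nu\in[0,\pi/2)$. Since $\theta+\tau\in(-\pi/2,\pi)$, that event is $\{\theta<-\tau-\nu\}$. Its probability is positive, so $\tau+\nu<\arcsin R<\pi/2$. It follows that $\theta-\tau\in(-\pi+\nu,\pi/2)$, and the second event is $\{\theta>\tau-\nu\}$. By (6),
$$
\Pr\nolimits_*(N)\le\Pr\nolimits_*\{|T|>k\}=1-\frac{\Psi(\tau+\nu)+\Psi(\tau-\nu)}\pi .
$$
The derivative $\Psi'(t)=\{1-(1-R^2)/\cos^2t\}^{-1/2}$ is even and increasing in $|t|$. Thus
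$$
\Psi(\tau+\nu)+\Psi(\tau-\nu)-2\Psi(\tau)=\int_0^\nu\{\Psi'(\tau+x)-\Psi'(\tau-x)\}\,dx\ge0,
$$
and $\Pr_*(N)\le1-2\Psi(\tau)/\pi=2p$.

In the equality case, $B_I=\mathbb R$ and $pAR(b)\to mT^2$ as $|b|\to\infty$. Up to a null set, the hull is $\mathbb R$ exactly when $|T|=|w(V)|<k$. This event has probability $1-\alpha$. ∎

**Proof of Lemma 1.** We have $K^{1/2}\Gamma=\{x:x'Dx\le1\}$ with $D=K^{-1/2}W_0K^{-1/2}/g^2$. The extreme eigenvalues of $D$ are $d_-=1/(g^2\Lambda_{\max})$ and $d_+=1/(g^2\Lambda_{\min})$, so $\rho=\sqrt{d_-}/d_+$.

At a boundary point $x$, put $e=Dx/\|Dx\|$, and note that $\|Dx\|\ge\sqrt{d_-}$. If $\|y+\rho e\|\le\rho$, then $2e'y\le-\|y\|^2/\rho$. Hence
$$
(x+y)'D(x+y)\le1+\|y\|^2\big(d_+-\|Dx\|/\rho\big)\le1 .
$$
This proves roundness. The diameter is $2/\sqrt{d_-}$, so $\kappa=d_+/d_-$. ∎

**Proof of Lemma 2.** Let $\xi$ be uniform on the unit sphere of $\mathbb R^n$, and write $w=w(\xi)$. The direction $\omega=w/\|w\|$ is uniform on the unit sphere of $\mathbb R^r$ and independent of $\|w\|$. The angle $\vartheta(\xi)=\arctan\|w\|$ has density $f(t)\propto\sin^{r-1}t\,\cos^{m-1}t$ on $(0,\pi/2)$. A change of variables in (1) gives
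$$
\alpha H=f(\tau)\sin\tau\cos\tau,\qquad \alpha h=f(\tau)/\sqrt{2\pi m}.
$$

*Step 1: $f$ decreases on $[\tau,\pi/2)$.* The density is unimodal, with mode at $\tan^2t=(r-1)/(m-1)$. The median of $\chi_\nu^2$ lies between $\nu-2/3$ and $\nu$ (Chen and Rubin, 1986). For $m\ge3$, convolution bounds the density of $\chi_m^2$ by the maximum density of $\chi_3^2$, which is $(2\pi\mathrm e)^{-1/2}<1/4$. Therefore
$$
\Pr\Big\{\|w\|^2>\frac{r-1}{m-1}\Big\}\ge\Pr\{\chi_r^2>r-1\}\Pr\{\chi_m^2<m-1\}>\frac12\cdot\frac14\ge\alpha .
$$
Hence $\tau$ exceeds the mode.

*Step 2: a tail bound.* The density of $\log\|w\|$ is proportional to $\mathrm e^{rz}(1+\mathrm e^{2z})^{-n/2}$, which is log-concave. Its survival function $G$ is therefore log-concave. At $\log k$, we have $G=\alpha$ and $(\log G)'=-H$. The tangent-line bound gives
$$
\Pr\{\|w\|>kx\}\le\alpha x^{-H},\qquad x\ge1 .
\tag{7}
$$

We also need $H\ge2$. Log-concavity of the density makes $I(p)=-G'(G^{-1}(p))$ concave. Let $\Delta=\frac12\log(\omega_1^2+\omega_2^2)$. Since $\|w\|^2(\omega_1^2+\omega_2^2)\sim\chi_2^2/\chi_m^2$,
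$$
\mathbb E\,G(z-\Delta)=(1+\mathrm e^{2z})^{-m/2}.
$$
Differentiate at the point $z$ where both sides equal $\alpha$. Jensen's inequality gives
$$
\alpha m(1-\alpha^{2/m})=\mathbb E\,I\{G(z-\Delta)\}\le I(\alpha)=\alpha H .
$$
The quantity $m(1-\alpha^{2/m})$ increases in $m$ and decreases in $\alpha$. Its value at $m=3$ and $\alpha=1/8$ is $9/4$, so $H\ge2$.

*Step 3: a crossing bound.* Since $\vartheta$ is even, we may assume in this step that the angle between $\xi_1$ and $\xi_2$ is $\psi$. Join them by the unit-speed great-circle arc $\xi(x)$, $0\le x\le\psi$. For each $x$, the point $\xi(x)$ is uniform, and its velocity is conditionally uniform on the unit tangent sphere.

The function $\vartheta$ is the geodesic distance to $\{q=0\}$. It is Lipschitz, and its gradient has length one almost everywhere. Given $\xi(x)$, the positive part of $d\vartheta(\xi(x))/dx$ therefore has the mean of the positive part of one coordinate of a uniform unit vector in $\mathbb R^{n-1}$. This mean is
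$$
\frac1{\sqrt{2\pi}\,\mathbb E\chi_{n-1}}\le\frac1{\sqrt{2\pi m}},
$$
because $(\mathbb E\chi_{n-1})^2\ge\mathbb E\chi_{n-1}\,\mathbb E\chi_{n-2}=n-2\ge m$. For a smooth nondecreasing function $\varphi$, integration along the arc gives
$$
\mathbb E\{\varphi(\vartheta(\xi_2))-\varphi(\vartheta(\xi_1))\}_+\le\frac\psi{\sqrt{2\pi m}}\int\varphi'f .
$$
Letting $\varphi$ approach the indicator of $(t,\infty)$ yields
$$
\Pr\{\vartheta(\xi_1)\le t<\vartheta(\xi_2)\}\le\psi f(t)/\sqrt{2\pi m}.
\tag{8}
$$
Put $M=\max_j\|w(\xi_j)\|$. Step 1, (7) and (8) imply
$$
\Pr\{M>kx\}\le\alpha(x^{-H}+h\psi),\qquad x\ge1 .
\tag{9}
$$
For later use, apply (8) at $t=\tau$ to two independent uniform vectors, conditionally on the angle between their lines. This gives $\alpha(1-\alpha)\le\alpha h\pi/2$, so
$$
h\ge7/(4\pi)>1/2 .
\tag{10}
$$

*Step 4: the saving from profiling.* For $\varepsilon\ge0$ and $|t|\le1$, define
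$$
S_\varepsilon(t)=\sqrt{1+2\varepsilon+\varepsilon^2t^2}-\varepsilon t .
$$
Solving a quadratic inequality shows that
$$
J_u(w;e)>k\iff\|w\|>k\,S_{u/k}(e'\omega).
\tag{11}
$$
The function $S_\varepsilon(t)$ is nonincreasing in $t$, with $S_\varepsilon(1)=S_0(t)=1$. It is concave in $\varepsilon$, since its second derivative has the sign of $t^2-1$.

Let $\varepsilon_0=u_0/k=(2/H)/\sqrt2$ and $A=1+\sqrt2$. Concavity of $\log S_\varepsilon$ and $H\ge2$ give
$$
S_{\varepsilon_0}(t)^{-H}\le S_{1/\sqrt2}(t)^{-2}=\frac{t^2+A+t\sqrt{t^2+2A}}{A^2}.
$$
Since $\omega_1$ is symmetric, $\mathbb E\omega_1^2\le1/2$ and $A^2=2A+1$, we obtain
$$
\mathbb E\,S_{\varepsilon_0}(\omega_1)^{-H}\le\frac{1/2+A}{A^2}=\frac12 .
$$
Together with (7) and (11), this proves part (i).

Next, $|\omega_1|\le|\omega_1|/(\omega_1^2+\omega_2^2)^{1/2}$, and the right side is distributed as $|\cos\phi|$ with $\phi$ uniform. We have $\mathbb E|\cos\phi|=2/\pi$ and $\mathbb E|\cos\phi|^3=4/(3\pi)$. The Cauchy–Schwarz inequality then gives
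$$
\mathbb E\,S_{\varepsilon_0}(|\omega_1|)^{-H}\le\frac12+\frac2\pi\cdot\frac{\sqrt{2/3+2A}}{A^2}<0.76 .
$$
The map $\varepsilon\mapsto S_\varepsilon(t)^{-H}$ is convex and equals one at zero. Hence
$$
\mathbb E\,S_{u/k}(|\omega_1|)^{-H}\le1-0.24\,u/u_0,\qquad 0\le u\le u_0 .
\tag{12}
$$

*Step 5: the two endpoints together.* The joint law of $w(\xi_1)$ and $w(\xi_2)$ is invariant under a common rotation of $\mathbb R^r$. Given both norms, each direction is therefore uniform. Now take $\omega$ uniform and independent of $M$. By (11) and the union bound, the conditional probability of the event in part (ii) is at most
$$
\min\big[1,\ 2\Pr\{kS_{u/k}(\omega_1)<M\mid M\}\big]=\Pr\{kS_{u/k}(|\omega_1|)<M\mid M\}.
$$
The equality holds because $\omega_1$ is symmetric and $S_{u/k}$ is nonincreasing. Take expectations, apply (9) conditionally on $\omega$ with $x=S_{u/k}(|\omega_1|)\ge1$, and use (12). This proves part (ii). ∎

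**Proof of Proposition 3.** The inclusion follows from $\widetilde k\le k$. For coverage, assume $B_I\ne\varnothing$ and condition on $E'E$ throughout. Put
$$
\ell_0=5\kappa(1+k^2)/\sqrt m .
$$

*Case 1: $\ell\le\ell_0$.* On the event $\|w(V)\|\le k_\eta$, equation (4) and $k\le k_\eta$ give
$$
\sqrt{L_n/m}=\frac{\|K^{1/2}\pi_P+q(V)\|}{s(V)}\le\ell_0\sqrt{1+k_\eta^2}+k_\eta\le\frac{t_n}{\sqrt m}.
$$
The first branch is thus selected with probability at most $\eta$. By (5), the interval of the second branch fails with probability at most $\alpha-\eta$. The total is at most $\alpha$.

*Case 2: $\ell>\ell_0$.* Now $\pi_P\ne0$, so $B_I$ is compact. Let $b_1$ and $b_2$ be its minimum and maximum. Both branches contain $\operatorname{conv}\widetilde{\mathcal C}$, so it suffices to prove
$$
\Pr\{b_1,b_2\in\widetilde{\mathcal C}\mid E'E\}\ge1-\alpha .
\tag{13}
$$

Each $K^{1/2}\gamma^\dagger(b_j)$ is a boundary point of $K^{1/2}\Gamma$. By roundness, there is a nonrandom unit vector $e_j$ such that $K^{1/2}\Gamma$ contains the ball of radius $\rho$ centered at $K^{1/2}\gamma^\dagger(b_j)-\rho e_j$. Write $w_j=w(\epsilon_{b_j})$ and $u_j=\rho/\|\epsilon_{b_j}\|$. The $u_j$ are fixed by the conditioning. We claim that
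$$
J_{u_j}(w_j;e_j)\le\widetilde k(u_j)\quad\Longrightarrow\quad b_j\in\widetilde{\mathcal C}.
\tag{14}
$$
The left side implies $\|w_j\|\le k+2u_j$. By (4),
$$
u_j^2\le\rho^2/s_{b_j}^2=u_j^2(1+\|w_j\|^2)\le u_j^2\{1+(k+2u_j)^2\}.
$$
Hence $\widehat u(b_j)\le u_j\le\rho/s_{b_j}$. The distance to the support is at most the distance to the inner ball, so
$$
\sqrt{pAR(b_j)/m}\le\{J_{\rho/s_{b_j}}(w_j;e_j)\}_+\le\{J_{u_j}(w_j;e_j)\}_+\le\widetilde k(u_j)\le\widetilde k(\widehat u(b_j)).
$$
This proves (14).

Let $u=\min(u_1,u_2)$. Suppose first that $u\ge u_0$. For each $j$, the left side of (14) fails with probability at most $\alpha/2$. This follows from Lemma 2(i) and monotonicity of $J$ when $u_j\le2u_0$, and from the definition of $Q$ otherwise. Thus (13) holds.

Suppose now that $u<u_0$. Both $\gamma^\dagger(b_j)$ belong to $\Gamma$, so $(b_2-b_1)\|K^{1/2}\pi_P\|\le2\rho\kappa$. With $d=2\kappa/\ell_0$, this gives
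$$
\|\epsilon_{b_1}-\epsilon_{b_2}\|=(b_2-b_1)\|V\|\le\rho d .
$$
Let $\psi\in[0,\pi/2]$ be the angle between the lines spanned by the two residual vectors. It is fixed by the conditioning. The longer vector has length $\rho/u$ and lies within $\rho d$ of the other line. The two lengths also differ by at most $\rho d$. Therefore
$$
\sin\psi\le du,\qquad |u_1^{-1}-u_2^{-1}|\le d .
\tag{15}
$$
By (1),
$$
d\,u_0h=\frac{2\sqrt m}{5(1+k^2)}\cdot\frac{\sqrt2\,(1+k^2)}{\sqrt{2\pi m}}=\frac2{5\sqrt\pi}<0.226 .
$$
With (10), this implies $du_0<1/2$.

The second inequality in (15) now gives $u_j^{-1}>u_0^{-1}-d>(2u_0)^{-1}$. Hence $\widetilde k(u_j)=k$ for both $j$. The first inequality gives $\sin\psi<1/2$, so $\psi\le(\pi/3)\sin\psi$ and
$$
h\psi\le\frac\pi3\,(d\,u_0h)\,\frac u{u_0}\le0.24\,\frac u{u_0}.
$$
Apply Lemma 2(ii) to $\xi_j=\epsilon_{b_j}/\|\epsilon_{b_j}\|$. Since $J_{u_j}\le J_u$, the left side of (14) holds for both $j$ with probability at least $1-\alpha$. This proves (13). Averaging over $E'E$ completes the proof. ∎

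**Proof of Corollary 1.** Given $E'E$, the hull fails with probability at most $\alpha$ when $\ell>\ell_0$, by (13). Otherwise it fails with probability at most $2\alpha$, by (5). In the Gaussian model, $\ell^2$ is distributed as $\mu^2/\chi_n^2$. ∎

**Proof of Proposition 4.** Let $\kappa\to\infty$ and $\lambda=[\kappa\{1+t(\kappa)\}]^{1/2}$. Then $\lambda\to\infty$, $\lambda/\kappa\to0$ and $t(\kappa)/\lambda\to0$. Write $x=(x_1,x_\perp)$, and choose
$$
K^{1/2}\Gamma=\{x:x_1^2+\kappa\|x_\perp\|^2\le\lambda^2\},\qquad K^{1/2}\pi_P=(\lambda,0,\dots,0)',\qquad \delta_P=0,\qquad \Sigma=I_2 .
$$
The eccentricity in Lemma 1 is $\kappa$, and $B_I=[-1,1]$. Use the same $E$ along the sequence. Then $\sqrt{L_n}/\lambda\to\sqrt m/s(V)>0$, which proves the first assertion.

Fix a realization for which the hull contains $-1$ along a subsequence. Along it, there are $b\le-1$ and $x\in K^{1/2}\Gamma$ with
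$$
\{\lambda(|b|-1)+(\lambda-x_1)+q_1(\epsilon_b)\}^2+\|q_\perp(\epsilon_b)-x_\perp\|^2\le k^2s_b^2 .
$$
The terms $\lambda(|b|-1)$ and $\lambda-x_1$ are nonnegative. Their sum is at most $C|b|$, where $C$ does not vary along the sequence. Hence $b\to-1$ and $\lambda-x_1=O(1)$. It follows that $\|x_\perp\|^2\le2\lambda(\lambda-x_1)/\kappa\to0$. In the limit,
$$
\{q_1(U+V)\}_+^2+\|q_\perp(U+V)\|^2\le k^2s(U+V)^2 .
$$
Splitting on the sign of $q_1$ shows that this event has probability $1-p_0$. Coverage of $+1$ along a subsequence implies the same event with $V-U$ in place of $U+V$. These two vectors are independent. The reverse Fatou lemma gives the bound $(1-p_0)^2$.

The density of $\chi_r$ relative to that of $\chi_{r-1}$ is $x/\mathbb E\chi_{r-1}$. Comparing the $\ell_1$ and $\ell_2$ norms of a Gaussian vector gives $(\mathbb E\chi_{r-1})^2\ge2(r-1)/\pi$. By the Cauchy–Schwarz inequality, $\alpha^2\le\pi\alpha'/2$. Since also $\alpha'\le\alpha\le1/2$,
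$$
2p_0\le\big(\sqrt{\pi/2}+\sqrt{1/2}\big)\sqrt{\alpha'}<2\sqrt{\alpha'} .
$$
Thus $(1-p_0)^2=1-\alpha-\alpha'+p_0^2<1-\alpha$.

Finally, $(\mathbb E\chi_{r-1})^2\ge r-2$, so the density ratio has variance at most $1/(r-2)$ when $r\ge3$. Hence $|\alpha-\alpha'|\le(r-2)^{-1/2}$. ∎

**Proof of Proposition 5.** The quadratic $\gamma^\dagger(b)'W_0\gamma^\dagger(b)-g^2$ has simple roots $b_1$ and $b_2$, with $a_1'\pi_P>0>a_2'\pi_P$. The implicit function theorem gives
$$
\widehat b_j-b_j=\frac{a_j'K^{-1}Z'\epsilon_{b_j}}{a_j'\pi_P}+o_p(n^{-1/2}).
\tag{16}
$$
This proves joint asymptotic normality, with the stated marginal variances.

By Lemma 1, $\kappa$ and $\rho/\sqrt n$ have finite positive limits. Since $L_n/n$ has a positive probability limit, the first branch is selected with probability tending to one. We have $[\widehat b_1,\widehat b_2]\subseteq\widetilde{\mathcal C}\subseteq\mathcal C_\alpha$. By Lee's convergence result quoted in Section 3, it suffices to study $b=\widehat b_2+t/\sqrt n$ for $t\ge0$ in bounded sets. The lower endpoint is treated in the same way.

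We use the inequalities
$$
e'x\le J_u(x;e)\le e'x+\|x\|^2/(2u).
\tag{17}
$$
They imply $\sqrt m\,Q(u)\to z_{1-\alpha/2}$, uniformly for $u$ bounded away from zero. Uniformly over the values of $b$ considered, $s_b^2/m\to_p\sigma_{b_2}^2$, and $\widehat u(b)$ has a positive probability limit. Also $u_0\le k\to0$. Therefore $\sqrt m\,\widetilde k(\widehat u(b))\to_p z_{1-\alpha/2}$ uniformly.

Let $e$ be the outward unit normal of $K^{1/2}\Gamma$ at $K^{1/2}\widehat\gamma(\widehat b_2)$. It is proportional to $K^{-1/2}W_0\widehat\gamma(\widehat b_2)$. Moving to $b$ displaces this point by $x=-tK^{1/2}\widehat\pi/\sqrt n=O_p(1)$. The supporting half-space and the inner ball place its distance from $K^{1/2}\Gamma$ between $e'x$ and $\{J_\rho(x;e)\}_+$. Since $\rho\to\infty$, (17) gives
$$
\sqrt{pAR(b)}=t/\varsigma_2+o_p(1)
$$
uniformly. Comparison with the two limiting critical values proves (3).

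For the last assertion, take $\delta_P=0$. Then $b_1=-b_2$ and $a_1=-a_2$. By (16), the two standardized errors converge jointly to standard normal variables $(G_1,G_2)$ whose correlation is that of $U_i-b_1V_i$ and $U_i-b_2V_i$. This correlation tends to one as $g\downarrow0$. The limiting noncoverage probability of (3) is $\Pr\{G_1>z\text{ or }G_2<-z\}$, which then tends to $2\Pr\{G_1>z\}>\alpha$. A sufficiently small fixed $g>0$ gives the required design. ∎

## References

Anderson, T. W. and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics* 20, 46–63.

Andrews, I. and A. Mikusheva (2016). A geometric approach to nonlinear econometric models. *Econometrica* 84, 1249–1264.

Berger, R. L. and D. D. Boos (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association* 89, 1012–1016.

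Chen, J. and H. Rubin (1986). Bounds for the difference between median and mean of gamma and Poisson distributions. *Statistics & Probability Letters* 4, 281–283.

Chernozhukov, V., H. Hong and E. Tamer (2007). Estimation and confidence regions for parameter sets in econometric models. *Econometrica* 75, 1243–1284.

Conley, T. G., C. B. Hansen and P. E. Rossi (2012). Plausibly exogenous. *Review of Economics and Statistics* 94, 260–272.

Cox, G. and X. Shi (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. *Review of Economic Studies* 90, 201–228.

Davies, R. B. (2002). Hypothesis testing when a nuisance parameter is present only under the alternative: linear model case. *Biometrika* 89, 484–489.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica* 65, 1365–1387.

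Fieller, E. C. (1954). Some problems in interval estimation. *Journal of the Royal Statistical Society B* 16, 175–185.

Horowitz, J. L. and C. F. Manski (2000). Nonparametric analysis of randomized experiments with missing covariate and outcome data. *Journal of the American Statistical Association* 95, 77–84.

Hounyo, U. (2026). Inference after model refutation: uniform post-relaxation inference for partially identified models. arXiv:2611.15552.

Imbens, G. W. and C. F. Manski (2004). Confidence intervals for partially identified parameters. *Econometrica* 72, 1845–1857.

Ledoux, M. (1994). Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bulletin des Sciences Mathématiques* 118, 485–510.

Lee, J. H. (2026). Profiled Anderson–Rubin test: robust inference allowing for direct effects of instruments. arXiv:2609.18150.

Lewis, T. and J. W. Thompson (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. *Journal of Applied Probability* 18, 76–90.

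Romano, J. P. and A. M. Shaikh (2010). Inference for the identified set in partially identified econometric models. *Econometrica* 78, 169–211.

Roy, S. N. and R. C. Bose (1953). Simultaneous confidence interval estimation. *Annals of Mathematical Statistics* 24, 513–536.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* 62, 626–633.

Wang, X., Y. Jiang, N. R. Zhang and D. S. Small (2018). Sensitivity analysis and power for instrumental variable studies. *Biometrics* 74, 1150–1160.
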